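\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rs}{\mathcal R}
\newcommand{\grph}{{\rm grph}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\uhreg}{{\rm u.hreg}(\Rs,(\bar p,\bar x))}
\newcommand{\disp}{|[F]|}
\newcommand{\Coder}{\widehat{\rm D}^*}

\title[An exact implicit multifunction theorem]
{An exact implicit multifunction theorem for uniform hemiregularity, with a pointwise version for tame data}
\author{Claude}
\date{Autonomous unpublished manuscript}

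\begin{document}

\begin{abstract}
The uniform hemiregularity of the solution mapping to a parameterized inclusion is investigated without assuming an error bound in the parameter. The main result is an implicit multifunction theorem based on an integral of strong slopes, evaluated only at almost minimizers of a displacement function over concentric balls. It contains Uderzo's theorem in complete metric spaces. For closed-graph data with finite-dimensional parameters, its condition is also necessary and yields the exact modulus, with no convexity, smoothness or continuity assumption. The same is true in infinite dimensions under a closedness property. For semialgebraic and subanalytic data, the integral can be replaced by a pointwise slope inequality with exponent one. This second theorem fails for $C^\infty$ data, and it holds in an o-minimal structure precisely when the structure is polynomially bounded.
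\end{abstract}

\maketitle

\section{Introduction}\label{Sect:1}

A constraint system can seldom be solved in closed form. What optimization theory needs to know is whether the system stays solvable when its data move, and at what cost. Since the work of Lyusternik and Graves, and of Robinson for generalized equations, this information has come from implicit function theorems (see \cite{DonRoc14,Ioff00,Mord06}). Most of them rest on one mechanism: a residual is required to decrease at a definite rate around every point near the reference one, and a variational principle then produces a solution. For metric regularity, which is a property of a whole neighbourhood, such a requirement is also necessary. For the weaker properties obtained by freezing one of the points, it asks too much.

One of these properties is hemiregularity, also called semiregularity (see \cite{AraMor11,CiFaKr19,Krug09}). A uniform variant of it was introduced by Uderzo \cite{Uder18}, in connection with exact penalization. His main theorem gives a sufficient condition for the solution mapping of an inclusion $\omega\in F(p,x)$ to be uniformly hemiregular, with an upper estimate of the modulus. It requires the slope in $p$ of the residual to stay away from zero at all nearby non-solutions. This hypothesis yields an error bound with respect to $p$, uniform in $x$. Such error bounds are now well understood \cite{CuoKru21,Ioff17,NgTrTh13}, but they are far from necessary for hemiregularity. Criteria aimed at hemiregularity itself can be found in \cite{CiFaKr19} and, at higher order, in \cite{Roub26}. None of these works characterizes the property through local slopes of general nonconvex data.

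The purpose of this paper is to provide such a characterization. The slope is examined only where the residual is almost minimal over a ball centred at the reference parameter, and it is integrated with respect to the radius. Critical points, and even spurious local minimizers, are thereby admitted. The resulting condition is implied by Uderzo's hypotheses and determines the modulus exactly. When the data are tame, for instance semialgebraic or analytic, more can be said. It suffices that the slope be at least the current residual divided by the admissible step length. On its face this inequality gives only an exponential decay of the residual, yet it forces an exact solution at the right distance.

Four sections follow. Section \ref{Sect:2} introduces the notions involved and explains why a selection of test points cannot be avoided. Section \ref{Sect:3} gives the meaning of the exact modulus in penalization. Section \ref{Sect:4} presents the main theorem, compares it with the literature and derives a subdifferential form of it. Section \ref{Sect:5} deals with tame data and includes an effective estimate and a coderivative condition.

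As for notation, all metrics are denoted by $d$, the closed ball with centre $p$ and radius $r$ by $\ball{p}{r}$, and the graph of a set-valued mapping by $\grph$. The convention $\inf\varnothing=+\infty$ is adopted, and set-valued mappings are assumed to have closed values. The strong slope \cite{DeMaTo80} of a function $f$ at a point $p$ where it is finite is
$$
|\nabla f|(p)=\limsup_{q\to p}\frac{[f(p)-f(q)]_+}{d(q,p)},
$$
with value $0$ at isolated points. The symbol $|\nabla_p\psi|(p,x)$ stands for the slope of $\psi(\cdot,x)$ at $p$. A metric space is a length space if its distance is the infimum of the lengths of curves, as happens in every normed space. The only property of length spaces used below is
\begin{equation}\label{eq:length}
\dist{q}{\ball{p}{r}}=[d(q,p)-r]_+ .
\end{equation}

\section{Uniform hemiregularity and displacement functions}\label{Sect:2}

The property under study is recalled in the form given in \cite[Remark 2.2]{Uder18}.

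\begin{definition}
Let $\Rs:P\rightrightarrows X$ be a set-valued mapping between metric spaces and let $\bar x\in\Rs(\bar p)$. Set
$$
\rho(x)=\dist{x}{\Rs(\bar p)},\qquad T(x)=\dist{\bar p}{\Rs^{-1}(x)}.
$$
The mapping $\Rs$ is {\it uniformly hemiregular} at $(\bar p,\bar x)$ if, for some $\kappa>0$, one has $T(x)\le\kappa\rho(x)$ for all $x$ near $\bar x$. The infimum of such $\kappa$ is the {\it modulus} $\uhreg\in[0,+\infty]$.
\end{definition}

In what follows, $\Rs$ is the solution mapping of the problem
$$
\omega\in F(p,x),\leqno({\mathcal E}_p)
$$
where $F:P\times X\rightrightarrows Y$ acts between metric spaces and $\omega\in Y$. Thus $\Rs(p)=\{x\in X:\ \omega\in F(p,x)\}$. Note that $\rho(x)\le d(x,\bar x)$, and that $\rho(x)>0$ outside the closed set $\Rs(\bar p)$.

\begin{example}\label{ex:nogo}
(A local test at all points cannot be exact) Let $P=X=Y=\R$, $\bar p=\bar x=\omega=0$ and $b(u)=\min\{1,2|u-1|\}$. Define
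$$
F_0(p,x)=\{x\},\qquad F_\pm(p,x)=\{x\,b(\pm p/x)\}\ \hbox{ if }x\ne0,\qquad F_\pm(p,0)=\{0\}.
$$
The three mappings agree for $p=0$. The solution mappings of $F_+$ and $F_-$ are uniformly hemiregular with modulus $1$, while that of $F_0$ is not uniformly hemiregular. Yet, for every $(p,x)$, the mapping $F_0(\cdot,x)$ coincides near $p$ with $F_+(\cdot,x)$ or with $F_-(\cdot,x)$.

Now consider any condition which asks the germ of $F(\cdot,x)$ at $p$ to pass a test, for all $(p,x)$ near $(\bar p,\bar x)$. The test may depend on $p$, $x$, $F(\bar p,\cdot)$ and on a constant, becoming easier as the constant grows. If $F_+$ and $F_-$ satisfy the condition, so does $F_0$. Hence the condition cannot be both necessary and sufficient.
\end{example}

An exact criterion of local nature must therefore select the points to be tested. The selection will be made through a measure of the violation of $({\mathcal E}_p)$. Fix $\delta_0>0$, and put $U=\{p\in P:\ d(p,\bar p)<\delta_0\}$ and $V=\ball{\bar x}{\delta_0}$.

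\begin{definition}
A function $\psi:P\times X\to[0,+\infty]$ is a {\it displacement function} for $({\mathcal E}_p)$ if, for every $x\in V$, the function $f=\psi(\cdot,x)$ is lower semicontinuous on $U$, is finite at $\bar p$, and vanishes at $p\in U$ exactly when $x\in\Rs(p)$.

It is called {\it balanced} if, moreover, each such $f$ is Lipschitz on $U$ and
\begin{equation}\label{in:bal}
f(z)^2\le f(p)^2+2f(p)|\nabla f|(p)\,h+h\eta(h),\qquad\forall p,z\in U,\ h=d(z,p),
\end{equation}
for some nondecreasing $\eta:[0,+\infty)\to[0,+\infty)$ with $\eta(h)\to0$ as $h\to0$. No uniformity in $x$ is required.
\end{definition}

Inequality \eqref{in:bal} says that, to first order, $f$ cannot rise faster than it can fall. Two functions will be used:
$$
\disp(p,x)=\dist{\omega}{F(p,x)},
$$
$$
\gamma_F(p,x)=\min\Big\{1,\ \inf_{(q,y)\in\grph F(\cdot,x)}\sqrt{d(p,q)^2+d(y,\omega)^2}\Big\}.
$$
The first is the one employed in \cite{Uder18}. The distance to the graph is a familiar device in regularity theory (see \cite{Ioff00}). The computation for case (i) below follows the known one for Hopf--Lax envelopes in length spaces \cite[Section 3]{AmGiSa14}.

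\begin{proposition}\label{pro:bal}
{\rm(i)} Let $P$ be a length space and let $F(\cdot,x)$ have closed graph for every $x\in V$. Then $\gamma_F$ is a balanced displacement function.

{\rm(ii)} Let $P$ be a Banach space, $Y$ a Hilbert space, $\omega=0$ and $F(p,x)=g(p,x)+Q(x)$. Suppose that, for every $x\in V$, the set $Q(x)$ is nonempty and closed, and $g(\cdot,x)$ has a bounded and uniformly continuous derivative on $U$. Then $\disp$ is a balanced displacement function.
\end{proposition}

\begin{proof}
Fix $x\in V$ and let $f$ be the corresponding function of $p$. In both cases $f$ is Lipschitz on $U$ and has the required zeros. It suffices to find $\eta$ and, for each $p\in U$, a number $a\ge0$ such that
\begin{align}
f(z)^2&\le f(p)^2+2ah+h\eta(h),&&\forall z\in U,\ h=d(z,p),\label{in:up}\\
\inf_{\ball{p}{h}}f^2&\le f(p)^2-2ah+h\eta(h),&&\hbox{for small }h>0.\label{in:down}
\end{align}
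Indeed, if $c>|\nabla f|(p)$ and $h$ is small, every $z\in\ball{p}{h}$ satisfies
$$
f(z)^2\ge f(p)^2+2f(p)(f(z)-f(p))\ge f(p)^2-2f(p)ch .
$$
So \eqref{in:down} gives
\begin{equation}\label{in:aslope}
a\le f(p)|\nabla f|(p),
\end{equation}
and \eqref{in:bal} follows from \eqref{in:up}.

(i) With $e(q)=\min\{1,\disp(q,x)\}$, one has $f(p)^2=\inf_{q\in P}[d(p,q)^2+e(q)^2]$. Choose a minimizing sequence $(q_k)$ such that $d(p,q_k)$ converges, call $a$ the limit, and put $\eta(h)=h$. For $h=d(z,p)$ one has $f(z)^2\le(d(p,q_k)+h)^2+e(q_k)^2$. By \eqref{eq:length}, for every $h>0$ one also has
$$
\inf_{\ball{p}{h}}f^2\le(d(p,q_k)-h)^2+e(q_k)^2 .
$$
Letting $k\to\infty$ gives \eqref{in:up} and \eqref{in:down}.

(ii) Write $g$ for $g(\cdot,x)$. Let $M$ bound $\|g'\|$ and $f$ on $U$, and let $\theta$ be the modulus of continuity of $g'$. Choose $y_k\in F(p,x)$ such that $\|y_k\|\to f(p)$ and the norms of $\xi_k=g'(p)^*y_k$ converge, to $a$ say. If $p+v\in U$ and $\|v\|\le h$, then $y_k+g(p+v)-g(p)\in F(p+v,x)$. Hence
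$$
f(p+v)^2\le\|y_k\|^2+2\langle\xi_k,v\rangle+2\|y_k\|\theta(h)h+M^2h^2 .
$$
Put $\eta(h)=2M\theta(h)+M^2h$. Letting $k\to\infty$ gives \eqref{in:up}. Taking first the infimum over $\|v\|\le h$ gives \eqref{in:down}.
\end{proof}

The derivative-like object on which the paper relies can now be defined.

\begin{definition}\label{def:eff}
Let $\psi$ be a displacement function, $x\in V$ and $r\in[0,\delta_0)$. Put
$$
\mu_x(r)=\inf_{p\in\ball{\bar p}{r}}\psi(p,x),
$$
$$
S_x(r,\epsilon)=\{p\in U:\ d(p,\bar p)<r+\epsilon,\ \ 0<\psi(p,x)<\mu_x(r)+\epsilon\}.
$$
The {\it efficient slope} of $\psi$ at radius $r$ is
$$
\sigma_x(r)=\sup_{\epsilon>0}\ \inf_{p\in S_x(r,\epsilon)}|\nabla_p\psi|(p,x)\in[0,+\infty].
$$
Further, $r_x$ denotes the infimum of the zeros of $\mu_x$, with $r_x=\delta_0$ if there are none.
\end{definition}

The function $\mu_x$ is finite and nonincreasing, and $\mu_x(0)=\psi(\bar p,x)$. If $\mu_x(r)$ is replaced with a free variable $t$ in the definition of $\sigma_x(r)$, one gets a lower semicontinuous function of $(r,t)$. Indeed, the set associated with $(r',t',\epsilon/2)$ lies in the one associated with $(r,t,\epsilon)$ whenever $|r'-r|,|t'-t|<\epsilon/2$. Hence $\sigma_x$ is a Borel function.

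\section{The hemiregularity modulus and exact penalization}\label{Sect:3}

Consider the problem
$$
\min\varphi(x)\quad\hbox{ subject to }\quad x\in\Rs(\bar p),\leqno({\mathcal P})
$$
with $\varphi:X\to\R$. Following \cite{Uder18}, it is called {\it calm} at $\bar x$ with constant $\zeta>0$ if
$$
\varphi(x)\ge\varphi(\bar x)-\zeta d(p,\bar p)
$$
for all $(p,x)\in\grph\Rs$ near $(\bar p,\bar x)$. The penalty function $\varphi+l\rho$ is {\it exact} at $\bar x$ if $\bar x$ is an unconstrained local minimizer of it.

The implication (a)$\Rightarrow$(b) below is \cite[Theorem 3.3]{Uder18} (see also \cite{Dolg16}). Its elementary converse shows why the exact value of the modulus matters.

\begin{proposition}\label{pro:pen}
For $\kappa\in[0,+\infty)$, the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\uhreg\le\kappa$;
\item[(b)] for every $\varphi$ making $({\mathcal P})$ calm at $\bar x$ with a constant $\zeta$, and every $l>\kappa\zeta$, the function $\varphi+l\rho$ is exact at $\bar x$.
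\end{enumerate}
\end{proposition}

\begin{proof}
Assume (a). Since $l/\zeta>\kappa$, each $x$ near $\bar x$ belongs to $\Rs(p)$ for some $p$ with $d(p,\bar p)\le l\rho(x)/\zeta$. Calmness then gives $\varphi(x)\ge\varphi(\bar x)-l\rho(x)$.

Assume (b), and take $\varphi=-\min\{1,T\}$. Then $\varphi(\bar x)=0$, and $\varphi(x)\ge-d(p,\bar p)$ whenever $x\in\Rs(p)$. So $({\mathcal P})$ is calm with $\zeta=1$. For $l>\kappa$, exactness means that $\min\{1,T(x)\}\le l\rho(x)$ near $\bar x$. As $l\rho(x)<1$ near $\bar x$, assertion (a) follows.
\end{proof}

\section{An exact implicit multifunction theorem}\label{Sect:4}

Two lemmas relate the efficient slope to the derivative of $\mu_x$. In both of them $\psi$ is a displacement function, $x\in V$ is fixed, $f=\psi(\cdot,x)$, and the subscript is dropped from $\mu_x$, $\sigma_x$ and $S_x$.

\begin{lemma}\label{lem:descent}
Let $P$ be complete.
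\begin{enumerate}
\item[(i)] If $\mu$ is differentiable at $r\in(0,r_x)$, then $\sigma(r)\le-\mu'(r)$. Moreover, every minimizer $p$ of $f$ over $\ball{\bar p}{r}$ satisfies
$$
\sigma(r)\le|\nabla f|(p)\le-\mu'(r).
$$
\item[(ii)] For every $s\in[0,r_x]$ with $s<\delta_0$, one has
\begin{equation}\label{in:descent}
\int_0^s\sigma(r)\,dr\le f(\bar p)-\mu(s).
\end{equation}
\item[(iii)] If $\mu(r)=0$ and $\sigma(r)>0$, then $T(x)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha,h>0$ with $r+h<\delta_0$, and suppose that $p\in\ball{\bar p}{r}$ satisfies $f(p)<\mu(r+h)+\alpha h$. Apply Ekeland's principle \cite{Ekel74} on the complete space $\ball{\bar p}{r+h}$. It gives a point $q$ which minimizes $f+\alpha d(\cdot,q)$ on this ball and satisfies $f(q)+\alpha d(q,p)\le f(p)$. Since $f(q)\ge\mu(r+h)$, one gets $d(q,p)<h$. Therefore
\begin{equation}\label{in:EVP}
d(q,\bar p)<r+h,\qquad \mu(r+h)\le f(q)\le f(p),\qquad|\nabla f|(q)\le\alpha .
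\end{equation}

(i) Let $\alpha>-\mu'(r)$ and $\epsilon>0$. Choose a positive $h<\min\{\epsilon,r_x-r\}$ with $\mu(r)<\mu(r+h)+\alpha h$. Then choose $p\in\ball{\bar p}{r}$ with
$$
f(p)<\min\{\mu(r+h)+\alpha h,\ \mu(r)+\epsilon\}.
$$
As $\mu(r+h)>0$, the point $q$ in \eqref{in:EVP} belongs to $S(r,\epsilon)$. Hence $\sigma(r)\le\alpha$, which proves the first claim.

A minimizer $p$ lies in every $S(r,\epsilon)$, so $\sigma(r)\le|\nabla f|(p)$. For $z$ near $p$ one has $f(p)-f(z)\le\mu(r)-\mu(r+d(z,p))$, whence $|\nabla f|(p)\le-\mu'(r)$.

(ii) By Lebesgue's theorem on monotone functions, $\mu$ is differentiable almost everywhere and $\int_0^s(-\mu')\,dr\le\mu(0)-\mu(s)$. It remains to apply (i).

(iii) There are $\alpha,\epsilon>0$ such that $|\nabla f|>\alpha$ on $S(r,\epsilon)$. Given a positive $h<\min\{\epsilon,\delta_0-r\}$, choose $p\in\ball{\bar p}{r}$ with $f(p)<\min\{\alpha h,\epsilon\}$. The point $q$ in \eqref{in:EVP} cannot belong to $S(r,\epsilon)$, and this forces $f(q)=0$. Thus $T(x)<r+h$, where $h$ is arbitrarily small.
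\end{proof}

\begin{lemma}\label{lem:equal}
Let $P$ be a complete length space and let $\psi$ be balanced. Then $\mu$ is Lipschitz, $\sigma=-\mu'$ almost everywhere in $(0,r_x)$, and equality holds in \eqref{in:descent}.
\end{lemma}

\begin{proof}
By \eqref{eq:length}, $\mu$ inherits the Lipschitz constant of $f$. Let $r\in(0,r_x)$ be a point of differentiability of $\mu$, and let $0<2\epsilon\le h<r$.

By Lemma \ref{lem:descent}, $\sigma(r)$ is finite. So there is $p\in S(r,\epsilon)$ with $|\nabla f|(p)\le\sigma(r)+\epsilon$. By \eqref{eq:length}, there is $z\in\ball{\bar p}{r-h}$ with $d(z,p)\le h+2\epsilon$. Then \eqref{in:bal} yields
$$
\mu(r-h)^2\le(\mu(r)+\epsilon)^2+2(\mu(r)+\epsilon)(\sigma(r)+\epsilon)(h+2\epsilon)+2h\eta(2h).
$$
Letting $\epsilon\to0$, one finds
$$
\frac{\mu(r-h)^2-\mu(r)^2}{h}\le2\mu(r)\sigma(r)+2\eta(2h).
$$
Now let $h\to0$. Since $\mu(r)>0$, it follows that $-\mu'(r)\le\sigma(r)$. The opposite inequality is Lemma \ref{lem:descent}(i). Integration completes the proof, because $\mu$ is absolutely continuous.
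\end{proof}

In particular, under the hypotheses of Lemma \ref{lem:equal}, for almost every $r<r_x$ the value $\sigma(r)$ is simply the slope at any one minimizer over $\ball{\bar p}{r}$, when a minimizer exists.

The condition of the main theorem is the inequality
\begin{equation}\label{in:crit}
\int_0^{\kappa\,\dist{x}{\Rs(\bar p)}}\sigma_x(r)\,dr\ \ge\ \psi(\bar p,x)\qquad\hbox{for all $x\notin\Rs(\bar p)$ near $\bar x$.}
\end{equation}
Let $\kappa^{\ge}(\psi)$ be the infimum of the $\kappa>0$ for which \eqref{in:crit} holds. Let $\kappa^{>}(\psi)$ be the infimum of those for which it holds with strict inequality.

\begin{theorem}\label{thm:main}
Let $\Rs$ be the solution mapping of $({\mathcal E}_p)$ and let $\bar x\in\Rs(\bar p)$. Suppose that $P$ is complete and that $\psi$ is a displacement function. Then:
\begin{enumerate}
\item[(a)] $\uhreg\le\kappa^{>}(\psi)$;
\item[(b)] $\uhreg\le\kappa^{\ge}(\psi)$, provided that
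$$
x\in V,\quad r\in[0,\delta_0),\quad\mu_x(r)=0\qquad\Longrightarrow\qquad T(x)\le r;\leqno({\rm C})
$$
\item[(c)] $\uhreg\ge\kappa^{\ge}(\psi)$, provided that $P$ is a length space and $\psi$ is balanced.
\end{enumerate}
Under the assumptions of both {\rm(b)} and {\rm(c)}, $\Rs$ is uniformly hemiregular at $(\bar p,\bar x)$ if and only if \eqref{in:crit} holds for some $\kappa$, and
$$
\uhreg=\kappa^{\ge}(\psi).
$$
\end{theorem}

\begin{proof}
Given $\kappa>0$, consider points $x\in V\setminus\Rs(\bar p)$ so close to $\bar x$ that $s=\kappa\rho(x)<\delta_0$. Points of $\Rs(\bar p)$ need no attention, since $T$ vanishes there.

(a) Suppose that $\int_0^s\sigma_x\,dr>\psi(\bar p,x)$. By \eqref{in:descent}, one has $s>r_x$ and $\int_0^{r_x}\sigma_x\,dr\le\psi(\bar p,x)$. Hence $\sigma_x(r)>0$ for some $r\in(r_x,s)$. At this radius $\mu_x(r)=0$, so Lemma \ref{lem:descent}(iii) gives $T(x)\le r<\kappa\rho(x)$.

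(b) Suppose that $\int_0^s\sigma_x\,dr\ge\psi(\bar p,x)$. If $s>r_x$, then $\mu_x(s)=0$ by monotonicity. If $s\le r_x$, then $\mu_x(s)=0$ by \eqref{in:descent}. In both cases (C) gives $T(x)\le\kappa\rho(x)$.

(c) Let $\kappa>\uhreg$, so that $T(x)\le s$ for $x$ near $\bar x$. The function $\mu_x$ vanishes on $(T(x),\delta_0)$, whence $r_x\le s$. By Lemma \ref{lem:equal}, $\mu_x$ is continuous, so $\mu_x(r_x)=0$. The same lemma then gives
$$
\int_0^s\sigma_x(r)\,dr\ge\int_0^{r_x}\sigma_x(r)\,dr=\psi(\bar p,x).
$$
Thus \eqref{in:crit} holds.
\end{proof}

Even without (C), the sufficient condition in (a) and the necessary condition in (c) differ only by the strictness of one inequality. The choice $\psi=\gamma_F$ leads to a characterization for arbitrary closed-graph data.

\begin{corollary}\label{cor:exact}
Let $X$ and $Y$ be metric spaces, and let $F(\cdot,x)$ have closed graph for every $x\in V$. Suppose that one of the following holds:
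\begin{enumerate}
\item[(i)] $P$ is a finite-dimensional normed space;
\item[(ii)] $P$ is a complete length space, and $T(x)\le r$ whenever $x\in V$ and some sequence $(q_k)$ satisfies $\limsup_k d(q_k,\bar p)\le r<\delta_0$ and $\disp(q_k,x)\to0$.
\end{enumerate}
Then $\uhreg=\kappa^{\ge}(\gamma_F)$. In particular, this number is the least $\kappa$ for which assertion {\rm(b)} of Proposition \ref{pro:pen} holds, whenever it is finite.
\end{corollary}

\begin{proof}
In case (i), a sequence as in (ii) has a cluster point $q\in\ball{\bar p}{r}$, and $\omega\in F(q,x)$ because the graph is closed. So (i) implies (ii). If $\mu_x(r)=0$ for $\psi=\gamma_F$, the definition of $\gamma_F$ provides a sequence as in (ii). Hence (C) holds. Now apply Proposition \ref{pro:bal}(i), Theorem \ref{thm:main} and Proposition \ref{pro:pen}.
\end{proof}

\begin{remark}
(i) The length assumption in Corollary \ref{cor:exact}(ii) costs nothing. A complete metric space embeds isometrically as a closed subset of a Banach space. Extending $F$ by the empty set changes neither $T$, nor $\rho$, nor the remaining hypotheses.

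(ii) For generalized equations as in Proposition \ref{pro:bal}(ii), with an arbitrary closed-valued field $Q$, the exact formula holds under (C) with $\psi=\disp$ itself. Condition (C) is automatic when $P$ is finite-dimensional.

(iii) The proof treats each $x$ separately. One may therefore replace $\rho(x)$ with $d(x,\bar x)^\theta$, $\theta>0$, and obtain the same characterization for mere or H\"older hemiregularity.
\end{remark}

Theorem \ref{thm:main}(a) contains \cite[Theorem 4.3]{Uder18}. In that theorem $P$ is complete and the mappings $F(\cdot,x)$ are Hausdorff upper semicontinuous near $\bar p$, so that $\disp(\cdot,x)$ is lower semicontinuous there. The other two hypotheses provide $l,\alpha,\delta>0$ such that, for $x\in\ball{\bar x}{\delta}$,
\begin{equation}\label{in:uderzo}
\begin{gathered}
\disp(\bar p,x)\le l\rho(x),\\
|\nabla_p\disp|(p,x)>\alpha\quad\hbox{if }p\in\ball{\bar p}{\delta}\hbox{ and }0<\disp(p,x)<\delta .
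\end{gathered}
\end{equation}
The conclusion is $\uhreg\le l/\alpha$. Under these hypotheses $\disp$ is a displacement function for small $\delta_0$. For $x$ near $\bar x$ one has $\mu_x(r)\le l\rho(x)<\delta$, so $\sigma_x(r)\ge\alpha$ for all small $r$, uniformly in $x$. Hence \eqref{in:crit} holds strictly for each $\kappa>l/\alpha$, and the conclusion is recovered.

With the roles of $p$ and $x$ exchanged, the theorems in \cite{CuoKru21,Ioff17,NgTrTh13} give conditions for an error bound
\begin{equation}\label{in:eb}
\alpha\,\dist{p}{\Rs^{-1}(x)}\le\disp(p,x)
\end{equation}
near $(\bar p,\bar x)$. Cuong and Kruger \cite[Theorem 3.1]{CuoKru21} characterize it by nonlocal slopes, while their local slope condition is shown to be necessary for convex graphs \cite[Corollary 3.4]{CuoKru21}. Inequality \eqref{in:eb} implies the sequential property in Corollary \ref{cor:exact}(ii) for small $\delta_0$. So, for closed graphs, the exact formula is available wherever those results apply.

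Cibulka, Fabian and Kruger \cite[Theorem 3.1]{CiFaKr19} determine the hemiregularity modulus up to a factor $2$. They use the nonlocal slope of a function built from the unknown distance $T$ itself, and they give separate necessary and sufficient descent conditions in \cite[Section 4]{CiFaKr19}. Roubal \cite{Roub26} obtains sufficient conditions from higher-order models and fixed point theorems.

The idea of integrating a lower bound for the slope is not new. It underlies Zhong's form of Ekeland's principle \cite{Zhon97} and the theory of nonlinear error bounds \cite{BoDaLeMa10,CorMot08}. There the bound is imposed at all points of a region, so local minimizers with positive value are excluded from it. Minimizers over concentric spheres have been used to study local optimality of semialgebraic functions \cite{Pham20}. What Theorem \ref{thm:main} adds is that restricting the slope to almost minimizers over balls preserves sufficiency and brings necessity. The price is that these points must be located, or at least confined. Example \ref{ex:nogo} shows that some such price has to be paid.

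\begin{example}
(Exact modulus in the presence of spurious minimizers) Let $P=X=Y=\R$, $\bar p=\bar x=\omega=0$ and
$$
F(p,x)=\{p^3-3x^2p+18x^3\}.
$$
Then $\rho(x)=|x|$. Take $\psi=\disp$ and, by symmetry, $x>0$. The point $p=x$ is a local minimizer of $\psi(\cdot,x)$, with value $16x^3$. Thus \eqref{in:uderzo} fails. So does \eqref{in:eb}, at $p=0$.

A minimizer over $[-sx,sx]$ is $sx$ for $0<s<1$, is $x$ for $1<s<2$, and is $-sx$ for $2<s<3$. Accordingly, $\sigma_x(sx)$ equals $3x^2(1-s^2)$, $0$ and $3x^2(s^2-1)$ almost everywhere on these intervals. The three contributions to the integral are $2x^3$, $0$ and $16x^3$, while $\psi(0,x)=18x^3$. Theorem \ref{thm:main} gives the modulus $3$, in agreement with the only real root $p=-3x$.
\end{example}

\begin{example}
(Condition (C) cannot be dropped) Let $P=\ell^2$, $X=\R$, $Y=\R^2$, with null reference points, and let
$$
F(p,x)=\Big\{\Big(\|p\|^2-x^2,\ \sum_{j\ge1}p_j^2/j\Big)\Big\}.
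$$
There is no solution for $x\ne0$, so $\rho(x)=|x|$ and $\Rs$ is not uniformly hemiregular. However, $\disp$ is balanced, and the multiples $xe_j$ of the unit vectors show that $\mu_x(|x|)=0$. By Lemma \ref{lem:equal}, \eqref{in:crit} holds with $\kappa=1$.
\end{example}

The section ends with a dual form of the criterion, in terms of the partial Fr\'echet subdifferential $\widehat\partial_p$. The passage from slopes to subgradients is the standard one (see \cite{Ioff00}).

\begin{proposition}
If $P$ is an Asplund space, then
$$
\sigma_x(r)=\sup_{\epsilon>0}\ \inf\{\|p^*\|:\ p^*\in\widehat\partial_p\psi(p,x),\ p\in S_x(r,\epsilon)\}.
$$
Consequently, Theorem \ref{thm:main} and Corollary \ref{cor:exact} hold with this expression in \eqref{in:crit}.
\end{proposition}

\begin{proof}
Put $f=\psi(\cdot,x)$. Every $p^*\in\widehat\partial f(p)$ satisfies $|\nabla f|(p)\le\|p^*\|$, which gives one inequality.

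Conversely, let $p\in S_x(r,\epsilon)$ and $|\nabla f|(p)<c<c'$. Then $p$ is a local minimizer of $f+c\|\cdot-p\|$. By the fuzzy sum rule \cite[Theorem 2.33]{Mord06}, there are pairs $(q,f(q))$ arbitrarily close to $(p,f(p))$ such that $\widehat\partial f(q)$ contains an element of norm less than $c'$. The set $S_x(r,\epsilon)$ is defined by strict inequalities, so $q$ can be taken in it.
\end{proof}

\section{A pointwise implicit multifunction theorem for tame data}\label{Sect:5}

In this section $P=\R^n$, with the Euclidean norm. The word {\it definable} refers to a fixed o-minimal structure on the real field (see \cite{DriMil96}). Recall that a set described by a first-order formula in definable sets is again definable. The structure is assumed to be {\it polynomially bounded}: each definable $h:(0,+\infty)\to\R$ satisfies $|h(t)|\le t^j$ for some $j$ and all large $t$. Semialgebraic sets form such a structure. So do globally subanalytic sets, which include the graphs of analytic mappings restricted to compact boxes.

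A displacement function $\psi$ is called {\it tame} if there is a definable set $E\subseteq\R^k\times\R^n\times\R$ such that, for every $x\in V$, the set $\{(p,t)\in U\times\R:\ \psi(p,x)\le t\}$ is a fibre $E_\lambda$ of $E$. The dependence of $\lambda\in\R^k$ on $x$ is arbitrary, and $X$ may be any metric space. If $Y=\R^m$ and the graphs of the mappings $F(\cdot,x)$ are fibres of one definable set, then $\disp$ and $\gamma_F$ have this property.

The next lemma says that $\mu_x$ cannot decay exponentially for long. Uniformities of this kind are familiar in tame geometry (compare the preparation theorem in \cite{DriSpe02}), and a direct proof is given here.

\begin{lemma}\label{lem:tame}
Let $\psi$ be tame. There is $N>0$, depending only on $E$ and $\bar p$, such that for no $x\in V$ and no $0\le a<b<\delta_0$ does one have
\begin{equation}\label{in:decay}
0<\mu_x(s)\le\mu_x(r)\exp\Big(-N\,\frac{s-r}{b-a}\Big)\qquad\hbox{for all }a\le r\le s\le b .
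\end{equation}
Suppose, in particular, that $Y=\R^m$, $\psi=\disp$, and each set $\grph F(\cdot,x)$ is a Boolean combination of sign conditions on at most $\nu$ polynomials of degree at most $D$, where $D\ge2$. Then one can take $N=(\nu D)^{c(n+m)}$, with $c$ an absolute constant.
\end{lemma}

\begin{proof}
For $\lambda\in\R^k$, put $\tilde\mu_\lambda(r)=\inf\{t:\ (p,t)\in E_\lambda\hbox{ for some }p\in\ball{\bar p}{r}\}$. Each $\mu_x$ is the restriction of some $\tilde\mu_\lambda$. For $\tau>0$, let $A_\tau$ be the set of triples $(\lambda,a,b)$, with $0\le a<b$, such that $\tilde\mu_\lambda$ is finite and positive on $[a,b]$ and
$$
\tilde\mu_\lambda(r)\ge\Big(1+\tau\,\frac{s-r}{b-a}\Big)\tilde\mu_\lambda(s)\qquad\hbox{for all }a\le r\le s\le b .
$$
These sets form a definable family. If all of them were nonempty, then
$$
h(\tau)=\inf\{\tilde\mu_\lambda(a)/\tilde\mu_\lambda(b):\ (\lambda,a,b)\in A_\tau\}
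$$
would be a finite definable function. Splitting $[a,b]$ into $j$ equal parts gives $h(\tau)\ge(1+\tau/j)^j$ for every $j$. Hence $h(\tau)\ge e^\tau$, which contradicts polynomial boundedness. So $A_N=\varnothing$ for some $N$. Since $e^u\ge1+u$, this rules out \eqref{in:decay}.

For the effective estimate, fix $x$ and consider the planar set
$$
W=\{(r,t):\ r,t\ge0,\ \exists(p,y)\in\grph F(\cdot,x),\ \|p-\bar p\|^2\le r^2,\ \|y-\omega\|^2\le t^2\}.
$$
By effective quantifier elimination \cite[Theorem 14.16]{BaPoRo06}, $W$ is a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(\nu D)^{c_1(n+m)}$, with $c_1$ absolute. Let $G$ be the product of the nonzero ones. Then $G$ vanishes on the boundary of $W$, which contains the graph of $\mu_x$. Its degree satisfies $1\le\Delta\le(\nu D)^{2c_1(n+m)}$. It suffices to show that \eqref{in:decay} implies $N<25\Delta^5$.

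After an affine change of the variable $r$, assume that $[a,b]=[0,1]$, and write $G(r,t)=\sum_{j=0}^\Delta g_j(r)t^j$. The nonzero $g_j$ have at most $\Delta(\Delta+1)/2\le\Delta^2$ complex roots altogether. Their real parts cut $[0,1]$ into intervals, one of which has length at least $1/(2\Delta^2)$. Let $J$ be its middle third, so that $|J|\ge1/(6\Delta^2)$. Every root is at distance at least $|J|$ from $J$. Hence each nonzero $g_j$ satisfies
$$
0<|g_j(r)|\le2^\Delta|g_j(s)|,\qquad\forall r,s\in J .
$$
For $r\in J$, the sum $\sum_jg_j(r)\mu_x(r)^j$ vanishes. Comparing its two largest terms gives an ordered pair $i\ne j$ with
$$
1\le\frac{|g_i(r)|}{|g_j(r)|}\,\mu_x(r)^{i-j}\le\Delta .
$$
There are at most $2\Delta^2$ such pairs. Among $2\Delta^2+1$ equally spaced points spanning $J$, two points $r<s$ therefore share the same pair. They satisfy
$$
s-r\ge\frac1{12\Delta^4},\qquad\Big(\frac{\mu_x(r)}{\mu_x(s)}\Big)^{|i-j|}\le\Delta\,4^\Delta\le8^\Delta .
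$$
Now \eqref{in:decay} gives $N\le12\Delta^5\log8<25\Delta^5$.
\end{proof}

\begin{theorem}\label{thm:tame}
Let $\psi$ be a tame displacement function for $({\mathcal E}_p)$, and let $N$ be as in Lemma \ref{lem:tame}. Suppose that there are $K>0$, $L\ge0$ and $\delta\in(0,\delta_0]$ with the following property. For every $x\in\ball{\bar x}{\delta}\setminus\Rs(\bar p)$ and almost every $r$ with $L\rho(x)<r<\delta$, some minimizer $p$ of $\psi(\cdot,x)$ over $\ball{\bar p}{r}$ satisfies
\begin{equation}\label{in:point}
\psi(p,x)\le K\,\dist{x}{\Rs(\bar p)}\,|\nabla_p\psi|(p,x).
\end{equation}
Then $\Rs$ is uniformly hemiregular at $(\bar p,\bar x)$, and
$$
\uhreg\le L+NK .
$$
\end{theorem}

\begin{proof}
Let $x\in\ball{\bar x}{\delta}\setminus\Rs(\bar p)$ be so close to $\bar x$ that $b=(L+NK)\rho(x)<\delta$, and put $a=L\rho(x)$. Suppose that $\mu_x(b)>0$, so that $b\le r_x$. By Lemma \ref{lem:descent}(i) and \eqref{in:point},
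$$
(\log\mu_x)'(r)\le-\frac1{K\rho(x)}=-\frac N{b-a}\qquad\hbox{for almost every }r\in(a,b).
$$
As $\log\mu_x$ is finite and nonincreasing on $[a,b]$, integration gives \eqref{in:decay}, which is impossible.

Hence $\mu_x(b)=0$. This infimum is attained, by compactness and lower semicontinuity. Therefore $T(x)\le b$.
\end{proof}

The hypothesis is also necessary, though for a trivial reason: if $L>\uhreg$, the minimizers in question are solutions. The content of the theorem lies in its sufficiency.

Hypotheses \eqref{in:uderzo} imply \eqref{in:point}, with $K=l/\alpha$ and $L=0$. The new inequality is much weaker. It is unaffected if $\psi(\cdot,x)$ is multiplied by a positive factor depending on $x$, and it lets the slope vanish as fast as the residual does. It has the shape of the Bochnak--\L ojasiewicz inequality (see \cite[Lemma 2.2.8]{Vale25}), in which the distance to a known zero stands in place of $\rho(x)$. Here it is read in the reverse direction, to produce a zero.

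The following examples show that the theorem is sharp in three respects. All reference points in them are null, and $\psi=\disp$.

\begin{example}\label{ex:exp}
(Polynomial boundedness is necessary) Let $P=X=Y=\R$, $F(p,0)=\{0\}$ and
$$
F(p,x)=\{\exp(-x^{-2}-p/x)\},\qquad x\ne0 .
$$
This mapping is of class $C^\infty$, and \eqref{in:point} holds everywhere with $K=1$. Nevertheless, there is no solution for $x\ne0$. By Miller's theorem \cite{Mill94}, every o-minimal structure on the real field that is not polynomially bounded defines the exponential function, and hence defines $F$. So Theorem \ref{thm:tame} is valid in an o-minimal structure if and only if that structure is polynomially bounded.
\end{example}

\begin{example}
(The exponent one cannot be raised) For an integer $j\ge1$, let $F(p,0)=\{0\}$ and $F(p,x)=\{(1+|p/x|)^{-j}\}$ for $x\ne0$. These data are semialgebraic and satisfy $\psi^{1+1/j}\le|x|\,|\nabla_p\psi|$. Again there is no solution for $x\ne0$.
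\end{example}

\begin{example}
(The constant must be exponential in the dimension) Let $X=[0,1]$ and $Y=\R$. For $u\in[0,1]$, put
$$
w(u)=\big(u,\ \epsilon[(1-u)^D-1],\ \dots,\ \epsilon[(1-u)^{D^{n-1}}-1]\big)\in\R^n,
$$
with $\epsilon>0$ so small that $\|w'\|\le2$. Let $F(\cdot,0)\equiv\{0\}$ and, for $x>0$, let
$$
\grph F(\cdot,x)=\{(xw(u),(1-u)^{D^n}):\ u\in[0,1]\}.
$$
In the affine coordinates $z_1=1-p_1/x$ and $z_i=1+p_i/(\epsilon x)$ for $i\ge2$, this graph is given by $z_{i+1}=z_i^D$ for $i<n$, $y=z_n^D$ and $0\le z_1\le1$. So $\nu=n+2$.

For $u<1$, the slope at $xw(u)$ is at least $D^n(1-u)^{D^n-1}/(2x)$. Thus \eqref{in:point} holds with $K=2D^{-n}$ and $L=0$. On the other hand, $T(x)=x\|w(1)\|\ge x=\rho(x)$. Hence no constant $N<D^n/2$ can serve in Theorem \ref{thm:tame}.
\end{example}

The last result removes every reference to global minimizers: only the solutions of a Lagrange-type system have to be tested. Recall that $p^*\in\Coder F(\cdot,x)(q,y)(y^*)$ means that $(p^*,-y^*)$ is a Fr\'echet normal to $\grph F(\cdot,x)$ at $(q,y)$.

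\begin{theorem}\label{thm:coder}
Let $Y=\R^m$ be Euclidean and $\omega=0$. Suppose that:
\begin{enumerate}
\item[(i)] for $x\in V$, the sets $\grph F(\cdot,x)$ are closed fibres of one definable set, and $F(\bar p,x)\ne\varnothing$;
\item[(ii)] there are $K,\delta>0$ such that
$$
\|y\|^2\le K\,\dist{x}{\Rs(\bar p)}\,\|p^*\|
$$
whenever $x\in\ball{\bar x}{\delta}\setminus\Rs(\bar p)$, $q\in\ball{\bar p}{\delta}$, $y\in F(q,x)$, $0<\|y\|\le\disp(\bar p,x)$, and $p^*\in\Coder F(\cdot,x)(q,y)(y)$ is a nonnegative multiple of $\bar p-q$.
\end{enumerate}
Then $\Rs$ is uniformly hemiregular at $(\bar p,\bar x)$. If the graphs in {\rm(i)} are convex, then {\rm(ii)} is also necessary for uniform hemiregularity.
\end{theorem}

\begin{proof}
Replacing $F(\cdot,x)$ with $\beta(x)F(\cdot,x)$, where $\beta(x)>0$, leaves $\Rs$ unchanged. It preserves (i), with $\beta$ as an additional parameter. It also preserves (ii), because both $\|y\|^2$ and $p^*$ get multiplied by $\beta(x)^2$. One may therefore assume that $\disp(\bar p,x)\le K\rho(x)$ on $V$.

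The function $\gamma_F$ is a tame displacement function. Let $x\notin\Rs(\bar p)$ be so close to $\bar x$ that $K\rho(x)<\min\{1,\delta/2\}$, and put $f=\gamma_F(\cdot,x)$. Let $0<r<\min\{\delta/2,\delta_0\}$, and let $p$ minimize $f$ over $\ball{\bar p}{r}$. Inequality \eqref{in:point} will be checked at $p$, so assume $f(p)>0$. One has
$$
f(p)\le f(\bar p)\le\disp(\bar p,x)\le K\rho(x)<1 .
$$
Hence $f(p)^2=\|p-q\|^2+\|y\|^2$, where $(q,y)$ is a point of $\grph F(\cdot,x)$ nearest to $(p,0)$.

The vector $(p-q,-y)$ is a Fr\'echet normal to the graph at $(q,y)$, so $p-q\in\Coder F(\cdot,x)(q,y)(y)$. By minimality, $p$ is the projection of $q$ onto $\ball{\bar p}{r}$. Thus $p-q$ is a nonnegative multiple of $\bar p-q$. Moreover, $\|q-\bar p\|\le r+f(p)<\delta$ and $\|y\|\le\disp(\bar p,x)$. Therefore (ii) gives
$$
\|y\|^2\le K\rho(x)\|p-q\|,
$$
an inequality which is trivial if $y=0$. Since $\|p-q\|\le f(p)\le K\rho(x)$, it follows that
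$$
f(p)^2\le2K\rho(x)\|p-q\| .
$$
Now use \eqref{in:aslope} with the constant minimizing sequence $q_k=q$. It gives $\|p-q\|\le f(p)|\nabla f|(p)$, whence $f(p)\le2K\rho(x)|\nabla f|(p)$. Theorem \ref{thm:tame} applies, with $L=0$ and $2K$ in place of $K$.

Finally, suppose that the graphs are convex and $K>\uhreg$. For $x\notin\Rs(\bar p)$ near $\bar x$, choose $p_0\in\Rs^{-1}(x)$ with $\|p_0-\bar p\|\le K\rho(x)$. For $q$, $y$ and $p^*$ as in (ii), convexity gives $\langle p^*,p_0-q\rangle+\|y\|^2\le0$. As $\langle p^*,q-\bar p\rangle\le0$, one obtains
$$
\|y\|^2\le\langle p^*,\bar p-p_0\rangle\le K\rho(x)\|p^*\|.\qedhere
$$
\end{proof}

For tame finite-dimensional data, this should be compared with \cite[Theorem 4.9]{Uder18}. That theorem asks for a positive lower bound on the coderivative over all unit multipliers, along with the first inequality in \eqref{in:uderzo}. Theorem \ref{thm:coder} tests a single multiplier, only at points where the coderivative is radial, and allows $\|p^*\|/\|y\|$ to tend to zero.

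\begin{example}
(Analytic equations without a rank condition) Let $g$ be a real analytic mapping into $\R^m$, defined near $(\bar p,\bar x)\in\R^n\times\R^k$, with $g(\bar p,\bar x)=0$. Let $F=\{g\}$ on a small compact box around this point, and $F=\varnothing$ elsewhere. Suppose that, at every nearby $(q,x)$ with $\|g(q,x)\|\le\|g(\bar p,x)\|$, the linearized equation
$$
g(q,x)+\partial_pg(q,x)\,v=0
$$
has a solution with $\|v\|\le K\rho(x)$.

For $y=g(q,x)$, the only element of the coderivative is $p^*=\partial_pg(q,x)^{\top}y$. Hence
$$
\|y\|^2=-\langle p^*,v\rangle\le K\rho(x)\|p^*\| .
$$
By Theorem \ref{thm:coder}, for all $x$ near $\bar x$ the nonlinear equation $g(p,x)=0$ has a solution with $\|p-\bar p\|=O(\rho(x))$. No surjectivity of $\partial_pg$ and no smallness of $K$ are needed. Example \ref{ex:exp}, with $v=x$, shows that this statement is false for $C^\infty$ mappings.
\end{example}

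\end{document}
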